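\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How fast sampling times may grow, or on the critical base of offline Hamiltonian finding strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard heuristic for learning the frequency of a qubit takes one projective measurement at each of the times $t_k\propto b^k$. We prove that this heuristic has a sharp transition at $b=e/2$, and at an explicit smaller base when the visibility is limited. The following holds for all bases outside a set of Hausdorff dimension zero. Below the critical base, the error after $N$ measurements has the Cram\'er-Rao order $b^{-N}$ in probability, and the Bayes risk decays exponentially. Above it, the infinite measurement record is absolutely continuous with respect to fair coin tosses, and the risk does not tend to zero. No offline schedule attains a precision exponent larger than the critical one, so geometric sampling is asymptotically the best way to sample offline. Exceptional bases exist. For rational bases such as $9/8$, we obtain the same guarantee after randomizing an arbitrarily small fraction of the times.
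\end{abstract}

\maketitle

\emph{Introduction.} Sergeevich \emph{et al.}\ \cite{Serg} found numerically that measurements in a fixed basis can determine a qubit frequency with an error exponentially small in their number. Ferrie, Granade and Cory \cite{FGC} proposed a way to do this without feedback: measure once at each of the times $b^k$, and tune $b$ in advance. They supported the choice $b=9/8$ by simulation. A larger base lowers the Cram\'er-Rao bound, but that bound cannot see aliasing. It does not tell us which bases work, or whether some other offline schedule does better. Here we answer both questions for all but a zero-dimensional set of bases.

The offline guarantees we know of rely on repetition or on randomness. Robust phase estimation \cite{Higgins,KLY} repeats the shorter times increasingly often, and uses of order $\log^2(1/\epsilon)$ measurements for precision $\epsilon$. Random times need only $O(\log(1/\epsilon))$ measurements \cite{SHF}, and randomized schedules with optimal total evolution time were given by Erle and Koczor \cite{EK}. Those authors also show that no deterministic offline schedule is Heisenberg limited uniformly in the parameter. Our guarantees are averaged over the prior, so there is no conflict. Labib \cite{Labib} studies numerically how the ratio of a geometric schedule with repetitions affects aliasing. We know of no earlier proof that the single-shot schedule of \cite{FGC} is consistent for any base.

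The difficulty is that the whole schedule is fixed by one number, so random coding arguments are unavailable. We use instead the dimension theory of self-similar measures, due to Hochman \cite{Hochman} and Shmerkin \cite{Shm19}.

We begin with the model and a bound that applies to every offline schedule. We then locate the critical base, and turn to exceptional bases, rational bases and dephasing. The longer proofs are in the appendices.

\emph{Problem statement.} A qubit is prepared in $|+\rangle$, evolves for a time $t$ under $H=\omega\sigma_z/2$, and is measured along $x$. With visibility $\eta\in(0,1]$, the outcome $d=\pm1$ has likelihood
\begin{equation}\label{eq:model}
\Pr(d|\omega,t)=\tfrac12(1+d\,\eta\cos\omega t).
\end{equation}
As in \cite{FGC}, the prior is uniform on $\omega\in(0,1)$. A schedule is \emph{offline} if its times, possibly random, are chosen before any data are taken. The \emph{geometric} schedule with base $b>1$ is
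\[
t_k=\tau b^k,\qquad k=0,\dots,N-1,
\]
where $\tau>0$ is fixed. We write $r_N$ for its least Bayes risk under squared error loss. Probabilities include the average over the prior, and logarithms are natural. The letters $K,c$ denote positive constants that may change from line to line. They may depend on $b,\eta,\tau$ and on parameters already fixed, but never on the number of measurements or on the scale under consideration.

\emph{A bound for all offline schedules.} A measurement whose phase $\omega t$ is uniformly distributed carries the information
\begin{equation}\label{eq:C}
C=\frac1{2\pi}\int_0^{2\pi}(1+\eta\cos\theta)\log(1+\eta\cos\theta)\,d\theta
=\log\frac{1+\sqrt{1-\eta^2}}2+1-\sqrt{1-\eta^2}.
\end{equation}
Define the \emph{critical base} $b_c=e^C$. For $\eta=1$ it equals $e/2\approx1.359$. A routine use of Fano's inequality shows that this rate cannot be exceeded.

\begin{theorem}\label{thm:bound}
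If offline schedules of $N$ times admit estimators with $\Pr(|\hat\omega_N-\omega|\le\epsilon_N)\to1$, then $\limsup N^{-1}\log(1/\epsilon_N)\le C$.
\end{theorem}

\begin{proof}
Condition on the times. The outcomes are independent given $\omega$, so mutual information is subadditive over them. If $t_k>N$, the phase has density at most $(1+2\pi/N)/2\pi$. Comparison with a fair coin then gives $I(\omega;d_k)\le(1+2\pi/N)C$. For the times $t_k\le N$, first reveal $\lceil N^3\omega\rceil$, at a cost of $3\log N$. Each outcome probability is then known to within $N^{-2}$, so these outcomes add only $o(1)$ in total. The record therefore carries at most $CN+O(\log N)$. Fano's inequality says that it carries at least $(1-o(1))\log(1/2\epsilon_N)-\log2$.
\end{proof}

\emph{The critical base.} Our main result is that geometric schedules work up to this bound and fail completely beyond it.

\begin{theorem}\label{thm:main}
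There is a set $\mathcal E\subset(1,\infty)$ of Hausdorff dimension zero such that the following holds for every $b\notin\mathcal E$, every $\eta\in(0,1]$ and every $\tau>0$.

(a) If $b<b_c$, the posterior median satisfies
\begin{equation}\label{eq:tail}
\Pr\big(|\hat\omega_N-\omega|>y\,b^{-N}\big)\le Ky^{-c}\qquad\text{for all }N\ge1,\ y\ge1.
\end{equation}
Consequently $r_N\le Ke^{-cN}$.

(b) If $b>b_c$, the law of the infinite record $(d_0,d_1,\dots)$ is absolutely continuous with respect to fair coin tossing, and $\inf_Nr_N>0$.
\end{theorem}

Both $(\sum t_k^2)^{-1/2}$ and $(\sum t_k)^{-1}$ have order $b^{-N}$. Thus \eqref{eq:tail} attains the Cram\'er-Rao scale and the Heisenberg limit at every fixed confidence level. By Theorem~\ref{thm:bound}, letting $b$ approach $b_c$ gives the best precision exponent of any offline schedule. At $\eta=1$ this is $2.26$ measurements per bit of $\omega$. Part (b) says that in the supercritical case an event of probability zero for pure noise also has probability zero for the data.

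The proof of (a) has three steps. Consider first a finite window of measurements, taken late in the schedule. The coarse digits of $\omega$ randomize the phases in that window. On average over those phases, the chance that a rival $\omega+\Delta$ fits the data is bounded by a positive definite function of $\Delta$. Its Fourier coefficients define a self-similar measure, and Shmerkin's theorem shows that few rivals survive. Next, we chain windows together to obtain a list of candidates whose size grows at an arbitrarily small exponential rate (Appendix B). Finally, a few outcomes held in reserve eliminate the false candidates (Appendix C). That step needs care because \eqref{eq:model} is even in the phase: a rival may imitate the true phase at some times and its negative at others.

Pairing a dimension theorem with an Erd\H{o}s-Kahane estimate is an idea from \cite{Shm14}. Using a small amount of extra data to pass from few candidates to one is familiar in coding theory; see, for example, \cite{HSS}. Part (b) is proved in Appendix D by truncating a likelihood ratio martingale, in the manner of multiplicative chaos \cite{KP}.

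\emph{Exceptional bases.} The set $\mathcal E$ cannot be removed. Let $\nu_{1/b}$ be the Bernoulli convolution, that is, the law of $\sum_{k\ge0}\pm b^{-k}$ with independent fair signs \cite{PSS}.

\begin{proposition}\label{prop:exc}
(a) If $b$ is a Pisot number, then $\inf_N r_N>0$. This includes $b=1.3247\ldots<e/2$, the real root of $z^3=z+1$.

(b) If some estimators and some $y$ satisfy $\limsup_N\Pr(|\hat\omega_N-\omega|\le yb^{-N})>0$, then $\nu_{1/b}$ is absolutely continuous.
\end{proposition}

\begin{proof}
(a) Take $\Delta=2\pi b^{-j}/\tau<1/2$. The distance from $\Delta t_k$ to $2\pi\mathbb Z$ decays exponentially in $k$. The Hellinger affinity between the $k$th outcomes at $\omega$ and at $\omega+\Delta$ is at least $|\cos(\Delta t_k/2)|$. By Kakutani's theorem, the two infinite records have equivalent laws for almost every $\omega$. So $\omega$ is not a function of the record, and $r_N\not\to0$.

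(b) The $N$ probes are in the state $2^{-N/2}\sum_{s\in\{\pm1\}^N}e^{-i\omega E(s)}|s\rangle$, where $E(s)=\frac12\sum s_kt_k$. If $\nu_{1/b}$ is not absolutely continuous, it is singular \cite{PSS}. Fix $\gamma>0$. Then $o(b^N)$ unit intervals carry all but $\gamma^2$ of the law of $E$. Expand $e^{-i\omega E}$ to a fixed order in $E$ on each interval. This puts all the probe states within $2\gamma$ of one subspace of dimension $o(b^N)$, with projector $\Pi$. Any measurement $\mathsf M$ with values in $\mathbb R$ succeeds with probability at most
\[
O(\gamma)+\int_0^1\operatorname{tr}\Pi\,\mathsf M([\omega-yb^{-N},\omega+yb^{-N}])\,d\omega\le O(\gamma)+2yb^{-N}\operatorname{tr}\Pi=O(\gamma)+o(1).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main}(a) therefore implies the absolute continuity theorem of \cite{Shm14} for ratios $1/b>2/e$. Some input from that subject is thus unavoidable.

\emph{Rational bases.} The set $\mathcal E$ that we construct contains all algebraic numbers. For rational bases, among them $9/8$ at $\eta=1$, we prove the following.

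\begin{theorem}\label{thm:rat}
Let $b\in(1,b_c)$ be rational.

(a) For every $\varepsilon>0$, the record determines at most $Ke^{\varepsilon N}$ intervals of length $b^{-N}$ whose union contains $\omega$ with probability at least $1-Ke^{-cN}$.

(b) Let $M$ be any integer with $M\ge4$ and $(1-3/M)C>\log b$. Multiply each $t_k$ with $M\mid k$ by a known independent factor, uniform on $[1,2]$. Then the conclusions of Theorem~\ref{thm:main}(a) hold.
\end{theorem}

\emph{Finite $T_2$.} Dephasing replaces $\eta$ by $\eta e^{-t/T_2}$. This changes the law of the record by at most $\sum t_k/2T_2$ in total variation. The same estimator therefore obeys \eqref{eq:tail} with an additional term $Kb^N/T_2$. At any fixed confidence, precision of order $1/T_2$ is reached with $\log T_2/\log b+O(1)$ measurements. Theorem~\ref{thm:bound} remains valid, since lowering the visibility lowers $C$.

\emph{Summary and conclusions.} Apart from a zero-dimensional set of bases, exponentially sparse sampling succeeds when $b<b_c$ and fails when $b>b_c$. The threshold coincides with the information limit for all offline schedules. Three questions are left open. We do not treat $b=b_c$. We do not determine the exponent of $r_N$, which is sensitive to rare outliers and may be best at a base well below $b_c$. We also do not prove \eqref{eq:tail} for the unperturbed base $9/8$. The obstruction in Proposition~\ref{prop:exc}(b) is absent there, because Cheng, Fang, Ma and Zhang \cite{CFMZ} have recently shown that Bernoulli convolutions with rational ratio in $(1/2,1)$ are absolutely continuous.

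\appendix

\section{Appendix A: Tools and the Exceptional Set}

From now on we estimate $x=\tau\omega$, which is uniform on $(0,\tau)$. The $k$th phase is $b^kx$. We write $\|\theta\|$ for the distance from $\theta$ to $2\pi\mathbb Z$.

A \emph{trigonometric polynomial} on $\mathbb R$ is a finite sum $f(y)=\sum_\xi\hat f(\xi)e^{i\xi y}$ with real frequencies. Its mean is $\mean f=\hat f(0)$, and $f\le g$ implies $\mean f\le\mean g$. Fix an integrable $\chi\ge0$ that is at least $1$ on $[-2,2]\cup[0,\tau]$ and has Fourier transform supported in $[-1,1]$. Then
\begin{equation}\label{eq:chi}
\Big|\int\chi f\Big|\le\|\chi\|_1\sum_{|\xi|\le1}|\hat f(\xi)|,
\qquad
\int\chi f=\|\chi\|_1\mean f\ \text{ if $f$ has no frequency with $0<|\xi|\le1$.}
\end{equation}

The one deep result that we use is the following consequence of \cite{Shm19}.

\begin{lemma}[Shmerkin]\label{lem:shm}
Let $\beta>1$, and let $w\ge0$ be a finitely supported function on $\mathbb R$. Suppose that for every $n$, distinct sequences $(\xi_i)_{i<n}$ from its support have sums $\sum_{i<n}\beta^i\xi_i$ at least $e^{-Kn}$ apart. Then, for fixed $R_0$ and uniformly in $z\in\mathbb R$,
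\[
\sum_{|\sum\beta^i\xi_i-z|\le R_0}\ \prod_{i<n}w(\xi_i)\le e^{o(n)}\max\Big\{\max w,\ \beta^{-1}\textstyle\sum w\Big\}^n .
\]
\end{lemma}

\begin{proof}
We may assume that $\sum w=1$ and that $w$ has at least two atoms. Let $\mu$ be the law of $\sum_{i\ge0}\beta^{-i}\xi_i$ with independent digits of law $w$. Theorem 1.11 of \cite{Shm19}, for a one-point model, states that under this separation the $L^q$ dimension of $\mu$ is
\[
\min\Big\{1,\ \frac{-\log\sum w^q}{(q-1)\log\beta}\Big\}\qquad(q>1).
\]
This is at least $s=\min\{1,-\log\max w/\log\beta\}$. Lemma 1.7 of \cite{Shm19}, with $q\to\infty$, shows that every interval of length $r$ has mass at most $r^{s-o(1)}$ as $r\to0$. After reversing the digits, our sum is at most the mass of an interval of length $O(\beta^{-n})$.
\end{proof}

We take $\mathcal E$ to be the union of the exceptional sets in the next two lemmas.

\begin{lemma}\label{lem:dio}
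For $b>1$ outside a set of Hausdorff dimension zero, there is a constant $A$ with the following property. Let $R\ne0$ be an integer polynomial of degree $n$, with coefficients bounded by $H\ge2$, of which at most $s\le n+1$ are nonzero. Then
\[
|R(b)|\ge b^n\exp\Big(-As\,\log H\,\log\frac{3H(n+1)}s\Big).
\]
In particular, $b$ is transcendental and $|R(b)|\ge e^{-K_H(n+1)}$.
\end{lemma}

\begin{proof}
Write $R=\sum_{i=1}^{s'}h_iz^{k_i}$ with $h_i\ne0$ and $-1=k_0<k_1<\cdots<k_{s'}=n$. Put $\Gamma(R)=\prod_i3|h_i|(k_i-k_{i-1})$. Then $n\le\Gamma(R)$. The inequality of arithmetic and geometric means gives $\Gamma(R)\le(3H(n+1)/s')^{s'}\le(3H(n+1)/s)^s$. Moreover,
\[
\sum_R\Gamma(R)^{-t}=\sum_{s'\ge1}\big(2\cdot3^{-t}\zeta(t)^2\big)^{s'}\to0\qquad(t\to\infty).
\]
Discard those $b$ which, for every $A'$, lie within $\Gamma(R)^{-A'}$ of a complex root of some $R$. For each $\alpha>0$ they have a cover whose $\alpha$-dimensional sum is at most $2^\alpha\sum_R\Gamma(R)^{1-A'\alpha}$, which tends to zero as $A'\to\infty$. So they form a set of dimension zero.

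For any other $b$, fix an $A'$ for which all roots of every $R$ are at distance at least $\Gamma(R)^{-A'}$. Let $f(z)=z^nR(1/z)$ and $1/b<r_1<r_2<1$. We have $|f(0)|\ge1$, and $|f|=O(H)$ on $|z|\le r_2$. By Jensen's formula, $f$ has $O(\log H)$ zeros in $|z|<r_1$. Divide out their Blaschke factors for this disc. The quotient has no zeros there, has modulus $O(H)$, and has modulus at least $1$ at the origin. By Harnack's inequality its modulus at $1/b$ is at least $H^{-O(1)}$. Each Blaschke factor has modulus at least $c\,\Gamma(R)^{-A'}$ at $1/b$. Hence $|f(1/b)|\ge\Gamma(R)^{-O(\log H)}$, as required.
\end{proof}

Given an integer $M\ge4$, put $B=b^M$ and $\delta=M^{-1/2}$. \emph{Group} $i$ consists of the three indices $iM,iM+1,iM+2$. We call these the \emph{check indices}. Group $i$ is \emph{$\rho$-quiet} for a real number $u$ if $\|b^ku\|\le\rho$ for at least two of its indices $k$. Otherwise it is \emph{$\rho$-loud}. These definitions make sense for negative $i$ as well. The next lemma is a version of the Erd\H{o}s-Kahane argument \cite{PSS}.

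\begin{lemma}\label{lem:ek}
For $b\in(1,3/2)$ outside a set of Hausdorff dimension zero, there are arbitrarily large $M$, each with some $\rho\in(0,1)$, such that the following holds. Suppose that $u$ has \emph{onset} $i$, meaning $2\rho B^{-i}<|u|\le2\rho B^{1-i}$. Then for every $i'>i$, the groups in $[i,i')$ satisfy
\begin{equation}\label{eq:ek}
\#\{2\rho\text{-loud}\}\ge1+\delta\,\#\{2\rho\text{-quiet}\}.
\end{equation}
\end{lemma}

\begin{proof}
Work in a compact range $b\in[b_1,b_2]\subset(1,3/2)$, on which the implied constants may depend. Let $\rho_0$ be small in terms of $M$. Let $\mathcal E_M$ be the set of $b$ such that, for infinitely many $n$, some $u\in[1,B]$ has fewer than $\delta n$ groups in $[0,n)$ that are $\rho_0$-loud.

For each group, record a pair of its indices together with the nearest integers to the two numbers $b^ku/2\pi$. Use a pair witnessing quietness if there is one, and otherwise use the first two indices and mark the group as loud. Let $e_i$ be the bound on the rounding error, which is $\rho_0$ or $1/2$ respectively. Except in boundedly many initial groups, the ratio of the two integers determines $b$ to within $O(e_i/(B^iu))$. It therefore determines the numbers $b^ku$ of the next group to within $O(e_iMb_2^M)$.

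Given the choices of pairs, the next two integers are thus unique if both groups are quiet. Otherwise they have $e^{O(M)}$ possible values. So there are at most $K_M4^ne^{O(M\delta n)}$ records of length $n$, and each confines $b$ to an interval of length $K_Mb_1^{-Mn}$. It follows that $\dim\mathcal E_M=O(M^{-1/2})$. The set of $b$ lying in all but finitely many $\mathcal E_M$ therefore has dimension zero.

For $b\notin\mathcal E_M$ there is an $n_0$ such that every $u\in[1,B]$ has at least $\delta n$ groups in $[0,n)$ that are $\rho_0$-loud, whenever $n\ge n_0$. Choose $\rho$ with $2\rho\le\rho_0$ and $2\rho B^{n_0+1}<1$. Let $u$ have onset $i$, and let $i_1$ be the first integer with $B^{i_1}|u|\ge1$. There are at least $n_0+1$ groups in $[i,i_1)$, and all are $2\rho$-loud because $b^2<\pi$. This proves \eqref{eq:ek} when $i'<i_1+n_0$. For larger $i'$, apply the previous bound to $B^{i_1}|u|$.
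\end{proof}

\section{Appendix B: A Short List of Candidates}

In this Appendix we use only the outcomes whose indices are not check indices.

\begin{lemma}\label{lem:list}
Let $b$ be rational or satisfy Lemma~\ref{lem:dio}. Suppose that $(1-3/M)C>\log b$, and let $\varepsilon>0$. For all $j\ge0$ and $n\ge1$, the outcomes at non-check indices in $[jM,(j+n)M)$ determine a set $\mathcal G\subset\mathbb R$ such that:

(i) for every interval $J$ of length $B^{-j}$, the set $\mathcal G\cap J$ can be covered by $Ke^{\varepsilon n}$ intervals of length $B^{-j-n}$;

(ii) $\Pr(x\notin\mathcal G)\le Ke^{-cn}$.
\end{lemma}

\begin{proof}
We choose, in this order, a small $\gamma>0$, a large multiple $m$ of $M$, and a large integer $L$. A \emph{block} consists of $m$ consecutive indices, and a \emph{window} of $L$ consecutive blocks. Put $\beta=b^m$.

\emph{Step 1: one block.} Choose a real $2\pi$-periodic trigonometric polynomial $\ell$ with
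\[
1+\eta\cos\theta\le e^{\ell(\theta)}\le1+\gamma+\eta\cos\theta .
\]
Put $\ell_+(\theta)=\ell(\theta)$ and $\ell_-(\theta)=\ell(\theta+\pi)$. Let $\mathcal K$ be the set of non-check indices in $[0,m-\lceil\sqrt m\,\rceil)$. For outcomes $d=(d_k)_{k\in\mathcal K}$, define
\[
S(y,d)=\frac1m\sum_{k\in\mathcal K}\ell_{d_k}(b^ky),
\qquad
a=\Big(1-\frac3M\Big)\frac1{2\pi}\int_0^{2\pi}(1+\eta\cos\theta)\ell(\theta)\,d\theta .
\]
The last average lies in $[C,C+\gamma]$, so $\log b<a\le1$.

Write $\E_y$ for expectation over outcomes generated by the phases $b^ky$. We claim that
\begin{equation}\label{eq:lln}
\mean{\E_y(S-a)^2}\to0\qquad(m\to\infty).
\end{equation}
Indeed, the variance of $S$ given $y$ is $O_\gamma(1/m)$. Its conditional mean is $m^{-1}\sum_{k\in\mathcal K}h(b^ky)$ for a fixed periodic trigonometric polynomial $h$ with mean $a/(1-3/M)$. Two terms of this sum are uncorrelated under $\mean\cdot$ once $b^{|k-k'|}>\deg h$. This gives \eqref{eq:lln}.

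Choose a polynomial $\phi$, independent of $m$, with $0\le\phi\le1$ on $[-\|\ell\|_\infty,\|\ell\|_\infty]$. On that interval, require also that $\phi\ge e^{-\gamma}$ above $a-2\gamma$ and $\phi\le e^{-2}$ below $a-3\gamma$. Set $\psi_d(y)=\phi(S(y,d))^m$. Then
\[
\psi_d(y)\le e^{-2m}+e^{-m(a-3\gamma)}\prod_{k\in\mathcal K}(1+\gamma+d_k\eta\cos b^ky).
\]
No nonzero polynomial with coefficients in $\{0,\pm1\}$ vanishes at $b$. The product therefore has mean $(1+\gamma)^{|\mathcal K|}$, and $\mean{\psi_d}\le2e^{-m(a-4\gamma)}$. Define
\[
f(y,\Delta)=e^{-ma}+e^{ma}2^{-|\mathcal K|}\sum_d\psi_d(y)\psi_d(y+\Delta),
\qquad G(\Delta)=\mean{f(\cdot,\Delta)}.
\]
The function $G$ is nonnegative and, being a sum of autocorrelations, has nonnegative Fourier coefficients. The largest coefficient is $\mean G$ and their sum is $G(0)$. Our bound on $\mean{\psi_d}$ gives
\begin{equation}\label{eq:G}
G(0)\le3e^{4\gamma m},\qquad\mean G\le5e^{8\gamma m}e^{-ma}\le5e^{8\gamma m}/\beta .
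\end{equation}

Call the block \emph{typical} if $|S(y,d)-a|\le\gamma$ at the true $y$. In that case
\[
\Pr(d|y)\le2^{-|\mathcal K|}e^{mS}\le2^{-|\mathcal K|}e^{m(a+2\gamma)}\psi_d(y).
\]
It follows that
\begin{equation}\label{eq:pair}
\Pr{}_y\big(\text{typical, and }S(y+\Delta,d)\ge a-2\gamma\big)\le e^{3\gamma m}f(y,\Delta).
\end{equation}

\emph{Step 2: frequencies of different blocks.} The frequencies of $f(\cdot,\Delta)$ and of $G$, and their differences, have the form
\[
\xi=\sum_{k<m-\lceil\sqrt m\,\rceil}h_kb^k,\qquad h_k\in\mathbb Z,\quad|h_k|\le H=O_\gamma(m).
\]
For such numbers, $\sum_{i<L}\beta^i\xi_i$ vanishes only if every $\xi_i$ does, and otherwise has modulus at least $e^{-KL}$. Under Lemma~\ref{lem:dio} this is immediate.

For $b=p/q$ in lowest terms, the lower bound follows by clearing denominators. For the first assertion we use the usual gap principle. Suppose the sum vanishes, and let $\xi_i$ be its first nonzero entry. Then $\xi_i\in p^m\mathbb Z[1/q]$. So the nonzero integer $q^{m-\lceil\sqrt m\,\rceil}\xi_i$ is divisible by $p^m$, while its modulus is at most $mHp^{m-\sqrt m}$. This is impossible for large $m$.

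Means therefore factor over blocks, and Lemma~\ref{lem:shm} applies to $w=\hat G$. Together with \eqref{eq:chi} and \eqref{eq:G}, this yields
\begin{equation}\label{eq:overlap}
\Big\langle\int_{-2}^2\prod_{i<L}f(\beta^iy,\beta^i\Delta)\,d\Delta\Big\rangle
=\int_{-2}^2\prod_{i<L}G(\beta^i\Delta)\,d\Delta
\le e^{o(L)}\big(5e^{8\gamma m}/\beta\big)^L .
\end{equation}

\emph{Step 3: one window.} Rescale the parameter so that block $i$ of the window has phases $b^k\beta^iy$, and let $d^{(i)}$ be its outcomes. Call $y'$ \emph{plausible} if $S(\beta^iy',d^{(i)})\ge a-\gamma$ in at least $(1-\gamma)L$ blocks. Call it \emph{weakly plausible} if the same holds with $a-2\gamma$. Since $|\partial_yS|=O_\gamma(\beta/m)$, every point within $\beta^{-L}$ of a plausible point is weakly plausible when $m$ is large.

Let $U(y')$ be the measure of the weakly plausible points in $[y'-2,y'+2]$, and put $W=e^{15\gamma mL}$. Call $y'$ \emph{good} if it is plausible and $U(y')\le W\beta^{-L}$. This property depends only on $y'$ and the data. A $\beta^{-L}$-separated set of plausible points within distance $1$ of a good point has at most $W$ elements. All such plausible points are therefore covered by $2W$ intervals of length $\beta^{-L}$.

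The true $y$ can fail to be good in two ways. Either more than $\gamma L$ blocks are atypical, or at most $\gamma L$ are and $U(y)>W\beta^{-L}$. In the second case, every weakly plausible $y+\Delta$ produces the event in \eqref{eq:pair} on some set of at least $(1-2\gamma)L$ blocks. Sum over these sets, using the term $e^{-ma}$ of $f$ to supply the missing factors at a cost of at most $e^{2\gamma mL}$. More precisely, the sum is bounded by expanding the product of the two-term expressions $e^{-ma}+(f-e^{-ma})$, since \eqref{eq:pair} holds with $f-e^{-ma}$ in place of $f$. Markov's inequality then bounds the failure probability at $y$ by
\[
g(y)=\frac1{\gamma^3L}\sum_{i<L}\E_y\big(S(\beta^iy,d^{(i)})-a\big)^2
+\frac{\beta^Le^{5\gamma mL}}W\int_{-2}^2\prod_{i<L}f(\beta^iy,\beta^i\Delta)\,d\Delta .
\]
This is a nonnegative trigonometric polynomial. By \eqref{eq:lln} and \eqref{eq:overlap}, choosing $m$ and then $L$ large makes $\mean g\le\gamma$.

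\emph{Step 4: many windows.} The available indices contain $n'=\lfloor nM/(mL)\rfloor$ windows. In window $l$, a point $x'$ is rescaled to $B^j\beta^{lL}x'$. Let $\mathcal G$ be the set of points that are good in all but at most $3\gamma n'$ windows.

Fix the set of windows in which a point is good. Passing through a window refines each interval of a cover into at most $2W$ pieces if the window is in this set, and into at most $2\beta^L$ pieces otherwise. The cover in (i) thus has size at most
\[
K\,2^{n'}(2W)^{n'}(2\beta^L)^{3\gamma n'}\le Ke^{O(\gamma Mn)}.
\]
This proves (i) when $\gamma$ is small.

For (ii), let $\xi_-$ and $\xi_+$ be the least and greatest moduli of the nonzero frequencies of $g$. Choose an integer $r$ with $\beta^{rL}\ge3\xi_+/\xi_-$, and split the windows into residue classes modulo $r$. Omit the boundedly many windows with $\beta^{lL}\xi_-\le2$, at the cost of a constant factor.

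Given $x$, the windows fail independently. If $Z$ counts the failures in one class, then
\[
\E e^Z\le K\int\chi(x)\prod_l\big(1+2g(B^j\beta^{lL}x)\big)\,dx\le K(1+2\gamma)^{n'/r}.
\]
The last step uses \eqref{eq:chi}. In each term of the expanded product other than the product of the means, the frequency from the latest window is at least twice the sum of the others in modulus. The total frequency therefore lies outside $[-1,1]$.

By H\"older's inequality, the total number $Z_{\rm tot}$ of failures satisfies $\E e^{Z_{\rm tot}/r}\le K(1+2\gamma)^{n'/r}$. Hence $\Pr(Z_{\rm tot}>3\gamma n')\le Ke^{-\gamma n'/r}$.
\end{proof}

Taking $j=0$ proves Theorem~\ref{thm:rat}(a).

\section{Appendix C: Below the Critical Base}

Let $b<b_c$ with $b\notin\mathcal E$. Take $M$ and $\rho$ from Lemma~\ref{lem:ek}, with $M$ so large that
\[
(1-3/M)C>\log b\qquad\text{and}\qquad B^{\delta/2}=b^{\sqrt M/2}>28 .
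\]
We first show that, for most $x$, the check indices separate $x$ from every distant rival.

\begin{lemma}\label{lem:mirror}
Fix $\Lambda>0$, and let $j\ge0$ and $n\ge1$. For all $x\in(0,\tau)$ outside a set of measure $Ke^{-cn}$, every $x'\in(0,\tau)$ with $2\rho B^{-j}<|x'-x|\le\Lambda B^{-j}$ satisfies
\begin{equation}\label{eq:sep}
\sum_k(\cos b^kx'-\cos b^kx)^2\ge c_1n .
\end{equation}
The sum is over the indices of the groups in $[j,j+n)$, and $c_1=\delta\sin^4(\rho/2)$.
\end{lemma}

\begin{proof}
We begin with a covering estimate. A \emph{pattern} assigns a pair of indices to each of $Q$ groups in $[j,j+n)$. All other groups, including those before $j$, are \emph{free}. Let $V$ be the set of $u$ with $\|b^ku\|\le\rho$ at every assigned index. We claim that for $i_*\le j$, the set
\[
\{u\in V:\ 2\rho B^{-j}<|u|\le2\rho B^{1-i_*}\}
\]
can be covered by
\begin{equation}\label{eq:cover}
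2^{n+2}B^{\,j+n-i_*-(1+\delta)Q}\quad\text{intervals of length }2\rho B^{1-j-n}.
\end{equation}

Let $\mathcal B$ be the set of $i\in[i_*,j+n)$ such that every interval $[i,i')$ with $i<i'\le j+n$ satisfies
\[
\#\{\text{free groups}\}\ge1+\delta\,\#\{\text{assigned groups}\}.
\]
The difference of two points of $V$ is $2\rho$-quiet in every assigned group. By \eqref{eq:ek}, if its onset lies in $[i_*,j+n)$, then it lies in $\mathcal B$.

We may assume that the set to be covered is nonempty. Since $0\in V$, this gives $\min\mathcal B\le j$, so no assigned group precedes $\min\mathcal B$. Apply the defining inequality between consecutive elements of $\mathcal B\cup\{j+n\}$, and add. We find at least $|\mathcal B|+\delta Q$ free groups in $[i_*,j+n)$. Thus $|\mathcal B|\le j+n-i_*-(1+\delta)Q$.

Now start with two intervals of length $2\rho B^{1-i_*}$, and refine them one scale at a time. If $i\notin\mathcal B$, the points of $V$ in an interval of length $2\rho B^{1-i}$ have diameter at most $2\rho B^{-i}$, so no new intervals are needed. A run of $r$ consecutive elements of $\mathcal B$ multiplies the count by at most $2B^r$. The elements of $\mathcal B$ below $j$ form an initial segment of $[i_*,j)$, so there are at most $n+1$ runs. This proves \eqref{eq:cover}.

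Put $u=x'-x$ and $v=x'+x\ge|u|$. Then
\[
|\cos b^kx'-\cos b^kx|=2\,|\sin(b^ku/2)\sin(b^kv/2)|.
\]
If \eqref{eq:sep} fails, fewer than $\delta n/4$ groups contain an index with both $\|b^ku\|>\rho$ and $\|b^kv\|>\rho$. Every other group is $\rho$-quiet for $u$ or for $v$, by the pigeonhole principle. So $u$ and $v$ obey one of at most $7^n$ pairs of patterns, with
\[
(1+\delta)(Q_u+Q_v)\ge(1+\delta)(1-\delta/4)n\ge(1+\delta/2)n .
\]
Apply \eqref{eq:cover} to $u$ with $i_*=j-O(1)$, and to $v$ with $i_*=-O(1)$. The possible values of $x=(v-u)/2$ have total measure at most
\[
K\,28^nB^{\,j+2n-(1+\delta/2)n}B^{-j-n}=K(28B^{-\delta/2})^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $0\le j<\lfloor N/M\rfloor$ and put $n=\lfloor N/M\rfloor-j$. Suppose for the moment that we are told which cell $J$ contains $x$, in a fixed partition of $(0,\tau)$ into intervals of length at most $\Lambda B^{-j}$. We construct an estimator with
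\begin{equation}\label{eq:genie}
\Pr(|\hat x-x|>3\rho B^{-j})\le Ke^{-cn}.
\end{equation}

By Lemma~\ref{lem:list}, the non-check outcomes give a $B^{-j-n}$-net of $\mathcal G\cap J$ with at most $Ke^{\varepsilon n}$ points. Let $\hat x$ minimize $\sum_k(d_k-\eta\cos b^k\hat x)^2$ over this net, where $k$ ranges over the check indices in \eqref{eq:sep}.

Condition on $x$ and on the non-check outcomes. Outside an event of probability $Ke^{-cn}$, we have $x\in\mathcal G$ and the conclusion of Lemma~\ref{lem:mirror} holds. Let $x_0$ be a net point within $B^{-j-n}$ of $x$, and let $x_1$ be one at distance more than $2\rho B^{-j}$. Consider the vectors
\[
e_i=\eta(\cos b^kx_i-\cos b^kx)_k,\qquad i=0,1.
\]
A geometric sum gives $|e_0|\le K$, while $|e_1|^2\ge\eta^2c_1n$.

The loss of $x_1$ exceeds that of $x_0$ by $|e_1|^2-|e_0|^2-2\zeta\cdot(e_1-e_0)$. Here the $\zeta_k=d_k-\eta\cos b^kx$ are independent and centered. For large $n$, Hoeffding's inequality bounds the probability that this excess is nonpositive by
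\[
e^{-(|e_1|-|e_0|)^2/8}\le Ke^{-\eta^2c_1n/16}.
\]
The constant $c_1$ does not depend on $\varepsilon$. Choose $\varepsilon<\eta^2c_1/16$ and sum over $x_1$. This proves \eqref{eq:genie}.

We now dispense with the knowledge of $J$. Let $\pi$ be the posterior given all $N$ outcomes, and let $x,x'$ be independent draws from it. Write $p_J$ for the probability that two independent draws from $\pi(\cdot|J)$ are more than $6\rho B^{-j}$ apart. On that event, at least one of them is more than $3\rho B^{-j}$ from $\hat x$. Hence
\[
\Pr\big(x,x'\text{ share a cell, }|x-x'|>6\rho B^{-j}\big)
=\E\sum_J\pi(J)^2p_J\le\E\sum_J\pi(J)p_J\le Ke^{-cn}.
\]
For $j=0$, use the single cell $(0,\tau)$. For $j\ge1$, use two grids of spacing $12\rho B^{1-j}$, offset by half a cell. Any two points within $6\rho B^{1-j}$ share a cell in one of them. Summing over the scales up to $j$ gives
\[
\Pr(|x-x'|>6\rho B^{-j})\le Ke^{-c(N/M-j)}.
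\]
Since $|x-x'|\le\tau$, it follows that $\Pr(|x-x'|>yb^{-N})\le Ky^{-c}$ for all $y\ge1$.

Given the data and $x$, the draw $x'$ lies on the opposite side of the posterior median with probability at least $1/2$. So the median obeys the same bound, up to a factor of two. This is \eqref{eq:tail}. Taking $y=b^{N/2}$ gives $r_N\le b^{-N}+Kb^{-cN/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rat}(b)]
Repeat the preceding proof with $\rho=1$ and with the perturbed check times. The net does not depend on the random factors $U_i$, so we need a substitute for \eqref{eq:sep} only for one fixed pair $x,x_1$ at a time.

For $i\ge j$, the numbers $B^i|x_1-x|$ and $B^i(x_1+x)$ are both at least $2$. If $\theta\ge2$, then $\Pr(\|U_i\theta\|\le1/10)<1/4$. Thus each group independently contributes at least $4\sin^4(1/20)$ to the sum, with probability at least $1/2$. The sum is at least $n\sin^4(1/20)$ except with probability $e^{-n/8}$. For small $\varepsilon$, this survives the union bound over the net.
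\end{proof}

\section{Appendix D: Above the Critical Base}

Let $b>b_c$ satisfy Lemma~\ref{lem:dio}. Write $P_0$ and $\E_0$ for probability and expectation under fair coin tossing. Define
\[
\Lambda_N(x)=\prod_{k<N}(1+d_k\eta\cos b^kx),\qquad W_N=\int\chi\Lambda_N .
\]
The density of the first $N$ outcomes with respect to $P_0$ is at most $W_N/\tau$. We will show that
\begin{equation}\label{eq:incr}
\E_0|W_{N+1}-W_N|\le Ke^{-cN}.
\end{equation}
Then $W_N$ converges in $L^1(P_0)$. The densities are therefore uniformly integrable, and absolute continuity follows.

\emph{Step 1: reduction to the last measurements.} Let $m$ be large and let $\alpha$ be small in terms of $m$. Put $\beta=b^m$, $n=\lfloor\alpha N/m\rfloor$ and $j=N-mn$. Write
\[
\Lambda_N(x)\cos b^Nx=\Lambda_j(x)\Phi(b^jx),\qquad
\Phi(y)=\cos(\beta^ny)\prod_{k<mn}(1+d_{j+k}\eta\cos b^ky).
\]
The Fourier transform of $\chi\Lambda_j$ is supported in $[-R_0b^j,R_0b^j]$, where $R_0=b/(b-1)$. Fix an integrable kernel $\kappa$ with $|\hat\kappa|\le1$, $\hat\kappa=1$ on $[-R_0,R_0]$, and $\hat\kappa=0$ outside $[-2R_0,2R_0]$. Replacing $\Phi$ by $\kappa*\Phi$ does not change $\int\chi(x)\Lambda_j(x)\Phi(b^jx)\,dx$. Take absolute values and average over the first $j$ outcomes, using $\E_0\Lambda_j=1$. This gives
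\begin{equation}\label{eq:reduce}
\E_0|W_{N+1}-W_N|\le\max_{d_j,\dots,d_{N-1}}\int\chi(x)\,|(\kappa*\Phi)(b^jx)|\,dx .
\end{equation}
Changing the sign of an outcome shifts one phase by $\pi$. This affects none of the bounds below, so we write them with all signs positive.

\emph{Step 2: truncating one block.} On the $m$-torus with normalized Haar measure, let $\lambda(\theta)=\prod_{k<m}(1+\eta\cos\theta_k)$. Fix $\gamma>0$ with $C+\gamma<\log b$. Let $\mathcal F$ denote Fej\'er smoothing of degree $H=8^m$ in each variable, and set
\[
\lambda_0=\mathcal F\min\{\lambda,e^{m(C+\gamma)}\},\qquad\lambda_1=\lambda-\lambda_0 .
\]
Then $0\le\lambda_0\le e^{m(C+\gamma)}$, $\int\lambda_0\le1$, and $|\lambda_1|\le2^m$. Also $|\lambda-\mathcal F\lambda|\le m2^m/H\le e^{-m}$ for large $m$. Therefore
\[
|\lambda_1|\le\bar\lambda_1:=e^{-m}+\mathcal F(\lambda-e^{m(C+\gamma)})_+ .
\]
Under the probability density $\lambda$, the variable $\log\lambda$ is a sum of $m$ independent terms, each bounded above and with mean $C$. Chernoff's bound gives
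\[
\epsilon:=\int\bar\lambda_1\le e^{-c_0m},
\]
where $c_0>0$ does not depend on $m$.

Expand each of the $n$ blocks of $\Phi$ as $\lambda_0+\lambda_1$. Put $\vartheta=m^{-5}$. Let $\Phi_1$ collect the terms with at most $\vartheta n$ factors $\lambda_1$, and let $\Phi_2$ collect the rest. Replacing $\lambda_1$ by $\bar\lambda_1$ and the last cosine by $1$ gives a trigonometric polynomial $\Psi\ge|\Phi_2|$. Since $b$ is transcendental, means equal integrals over the torus. For large $m$ we obtain
\begin{equation}\label{eq:Psi}
\mean\Psi\le\sum_{i>\vartheta n}\binom ni\epsilon^i\le\epsilon^{\vartheta n/2}(1+\sqrt\epsilon)^n\le e^{-cn}.
\end{equation}

\emph{Step 3: the low frequencies of $\Phi_1$.} Identify $h\in\mathbb Z^m$ with the frequency $\xi=\sum_{k<m}h_kb^k$, and put
\[
w_0(\xi)=|\hat\lambda_0(h)|^2+e^{-2m}|\hat\lambda_1(h)|^2 .
\]
We have $|\hat\lambda_1|\le\epsilon$, and $|\hat\lambda(h)|\le1/2$ for $h\ne0$. So for large $m$,
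\[
w_0(0)\le1+\epsilon,\qquad w_0(\xi)\le\tfrac13\ \ (\xi\ne0),\qquad\sum w_0\le e^{m(C+\gamma)}+1,
\]
where the last bound is Parseval's identity. Let $w(0)=w_0(0)$ and $w(\xi)=3w_0(\xi)$ for $\xi\ne0$. Then $\max w\le1+\epsilon$ and $\sum w\le\beta$. This is where $b>b_c$ is used.

Each frequency of $\Phi_1$ has the form $\Xi=\pm\beta^n+\sum_{i<n}\beta^i\xi_i$. With $h_2$ the binary entropy, its coefficient satisfies
\[
|\hat\Phi_1(\Xi)|^2\le e^{2n(h_2(\vartheta)+m\vartheta)}\prod_{i<n}w_0(\xi_i).
\]
Suppose that at most $n/m^3$ of the $\xi_i$ are nonzero. Then $\Xi$ is the value at $b$ of a polynomial of degree $mn$, with coefficients bounded by $8^m$, of which at most $n/m^2+1$ are nonzero. Lemma~\ref{lem:dio} gives
\[
|\Xi|\ge b^{mn}e^{-O(n+m^2)},
\]
with an implied constant depending only on $b$. This exceeds $2R_0$ when $m$, and then $n$, are large.

Every $\Xi$ with $|\Xi|\le2R_0$ therefore has more than $n/m^3$ nonzero entries. For such $\Xi$ we have $\prod w_0(\xi_i)\le3^{-n/m^3}\prod w(\xi_i)$. Lemma~\ref{lem:shm} applies to $w$, since Lemma~\ref{lem:dio} supplies the separation. Using it with $z=\mp\beta^n$ gives
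\begin{equation}\label{eq:low}
\mean{|\kappa*\Phi_1|^2}\le\exp\Big[n\Big(2h_2(\vartheta)+2m\vartheta+\epsilon-\frac{\log3}{m^3}+o(1)\Big)\Big]\le Ke^{-cn}.
\end{equation}
The last inequality holds for large $m$, because $h_2(\vartheta)+m\vartheta+\epsilon=O(m^{-4})$.

\emph{Step 4: conclusion.} Fix such an $m$. The nonzero frequencies of $|\kappa*\Phi_1|^2$ and of $|\kappa|*\Psi$ are values at $b$ of integer polynomials of degree at most $mn$, with coefficients bounded by $2H$. By Lemma~\ref{lem:dio} their moduli are at least $e^{-K(\alpha N+1)}$, with $K$ independent of $\alpha$. For small $\alpha$ and large $N$, they exceed $1$ after multiplication by $b^j\ge b^{(1-\alpha)N}$.

The identity in \eqref{eq:chi} therefore applies to both functions, evaluated at $b^jx$. By the Cauchy-Schwarz inequality, the integral in \eqref{eq:reduce} is at most
\[
\|\chi\|_1\Big(\mean{|\kappa*\Phi_1|^2}^{1/2}+\|\kappa\|_1\mean\Psi\Big).
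\]
Now \eqref{eq:Psi} and \eqref{eq:low} prove \eqref{eq:incr}.

It remains to bound the risk. The sequence $r_N$ is nonincreasing. If it tended to zero, then $x$ would almost surely equal some function $X$ of the infinite record. For each half $I$ of $(0,\tau)$, let $A_I$ be the set of records all of whose finite modifications are sent into $I$ by $X$. These are two disjoint tail events.

For almost every $x$, all the single-shot probabilities lie in $(0,1)$, so finite modifications preserve null sets. Hence $A_I$ has probability one under almost every $x\in I$. Absolute continuity gives $P_0(A_I)>0$. Kolmogorov's zero-one law then gives $P_0(A_I)=1$ for both halves, which is a contradiction. This proves Theorem~\ref{thm:main}(b). \qed

\begin{thebibliography}{99}
\bibitem{Serg} A. Sergeevich, A. Chandran, J. Combes, S. D. Bartlett and H. M. Wiseman, Phys. Rev. A \textbf{84}, 052315 (2011).
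\bibitem{FGC} C. Ferrie, C. E. Granade and D. G. Cory, \emph{How to best sample a periodic probability distribution, or on the accuracy of Hamiltonian finding strategies}, arXiv:1110.3067.
\bibitem{Higgins} B. L. Higgins, D. W. Berry, S. D. Bartlett, M. W. Mitchell, H. M. Wiseman and G. J. Pryde, New J. Phys. \textbf{11}, 073023 (2009).
\bibitem{KLY} S. Kimmel, G. H. Low and T. J. Yoder, Phys. Rev. A \textbf{92}, 062315 (2015).
\bibitem{SHF} K. M. Svore, M. B. Hastings and M. Freedman, \emph{Faster phase estimation}, Quantum Inf. Comput. \textbf{14}, 306 (2014).
\bibitem{EK} J. Erle and B. Koczor, \emph{Optimal and practical amplitude estimation at any depth}, arXiv:2608.24434.
\bibitem{Labib} F. Labib, \emph{Quantum amplitude estimation beyond power-of-two schedules}, arXiv:2609.02715.
\bibitem{Hochman} M. Hochman, Ann. of Math. \textbf{180}, 773 (2014).
\bibitem{Shm19} P. Shmerkin, \emph{On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions}, Ann. of Math. \textbf{189}, 319 (2019); arXiv:1609.07802.
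\bibitem{Shm14} P. Shmerkin, \emph{On the exceptional set for absolute continuity of Bernoulli convolutions}, Geom. Funct. Anal. \textbf{24}, 946 (2014).
\bibitem{HSS} J. H\k{a}z\l{}a, A. Samorodnitsky and O. Sberlo, \emph{On codes decoding a constant fraction of errors on the BSC}, in Proc. STOC 2021.
\bibitem{KP} J.-P. Kahane and J. Peyri\`ere, Adv. Math. \textbf{22}, 131 (1976).
\bibitem{PSS} Y. Peres, W. Schlag and B. Solomyak, \emph{Sixty years of Bernoulli convolutions}, in Fractal Geometry and Stochastics II (Birkh\"auser, 2000), p. 39.
\bibitem{CFMZ} G. Cheng, X. Fang, X. Ma and H. Zhang, \emph{Absolute continuity and sharp $L^r$ thresholds for rational Bernoulli convolutions}, arXiv:2612.33422.
\end{thebibliography}

\end{document}
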